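\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\co}{\operatorname{co}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\bp}{\mathbf p}
\newcommand{\Acl}{\mathcal A_{\mathrm{cl}}}
\newcommand{\Eoff}{\mathcal E_{\mathrm{off}}}
\newcommand{\Zf}{\mathcal Z_{\mathrm f}}
\newcommand{\Js}{J_{\mathrm s}}

\title{A Short Proof of the Closed-Loop Guarantees of Tube-Based\\
Data-Driven Predictive Control for Linear Parameter-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Angeli recently established recursive feasibility, constraint
satisfaction, and practical input-to-state stability for a tube-based
predictive controller built from noisy data of a linear parameter-varying
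system. This paper gives a short, self-contained proof under their hypotheses:
bounded measurement noise, exact scheduling preview, informative data,
invariant anchor and terminal sets, convex-hull coverage, and, for stability, a
common terminal Lyapunov matrix and a quadratic bound on the optimal cost. A
single one-step identity replaces the error analysis over the horizon, and a
residual-free terminal step makes the optimal cost decrease with no noise term.
This also yields exponential input-to-state stability with respect to the
online noise alone. Two corrections to the original statements are needed, as
an example shows. One is a sign in the state tightening, which matters only for
asymmetric error sets. The other is that, when the noise set is $\{0\}$, the
value-function estimates are asserted only for the anchor set $\{0\}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

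Predictive controllers can be built from recorded trajectories in place of a
model. The basis for this is the fundamental lemma of Willems et
al.~\cite{Willems2005}, which led to data-enabled predictive
control~\cite{Coulson2019} and to its counterpart for linear parameter-varying
(LPV) systems~\cite{Verhoek}. When the records are noisy, the predictions no
longer obey the plant dynamics, and closed-loop guarantees need a separate
argument. For linear time-invariant (LTI) plants, such arguments have been
given with terminal equality constraints~\cite{Berberich2021} and with general
terminal ingredients~\cite{Yang2026}.

Tube methods~\cite{Chisci2001,Mayne2005} absorb prediction errors by tightening
the constraints offline. Wang and Angeli combined them with noisy Hankel
predictors by confining the Hankel coefficients to a simplex, first for LTI
plants~\cite{WA-LTI} and then for LPV plants~\cite{WA}, using invariant sets
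computed from data~\cite{WA-RPI}. The LPV scheme is called LPV tube-based
robust data-driven predictive control (LPV-TRDDPC). Its main guarantee is
recursive feasibility with constraint satisfaction~\cite[Theorem~16]{WA}, from
which practical input-to-state stability (ISS) is
derived~\cite[Theorem~18]{WA}.

The proof in~\cite{WA}, the only one we know of, has several layers. Each
predicted step is realized by a model from a window consistency set. Three
auxiliary trajectories are then propagated over the horizon, and three error
components are bounded along them. The shifted candidate ends at an arbitrary
point of a disturbed successor set, so its terminal cost requires a
perturbation estimate. Finally, ISS Lyapunov theory~\cite{JiangWang2001} is
invoked.

In this paper, we prove both theorems without these layers, keeping the
controller and the hypotheses of~\cite{WA} apart from the two corrections
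described below. There are three contributions. First, only the first predicted
transition has to be compared with the plant. One identity for this transition
gives both the state constraint and the next anchoring constraint. Second, the
terminal residual of the candidate is a free choice and not a disturbance.
Setting it to zero makes the optimal cost fall by the full stage cost, whatever
the noise. Third, this exact decrease cancels the effect of the optimizer on
the plant. A geometric series then gives exponential ISS with respect to the
online noise, which is stronger than the practical ISS bound of~\cite{WA}. No
result of~\cite{WA} is used, and the fact that the data-derived model set
contains the plant is proved here as well.

Several ideas are inherited. The offline sets and the convexity bound on the
residual are due to Wang and Angeli~\cite{WA-LTI,WA}, and the LTI form of the
one-step error recursion is obtained in~\cite{WA-LTI} through auxiliary
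trajectories. The shifted candidate and its exact cost decrease are classical
for model-based tubes~\cite{Mayne2005}. Viewing the closed loop as a stable
system driven by a square-summable control perturbation goes back to Chisci,
Rossiter, and Zappa~\cite{Chisci2001}. Our point is that these two model-based
arguments survive a noisy Hankel predictor.

The first correction is that the tightened state set must be
$\mathcal X\ominus(-\Omega)$, as in~\cite{WA-LTI}, whereas~\cite{WA} prints
$\mathcal X\ominus\Omega$. The two agree when the error set $\Omega$ is
symmetric about the origin. The second is that the value-function estimates
of~\cite[Theorem~18]{WA} can fail if the noise set is $\{0\}$ and the anchor
set is not. The ISS bound on the state holds in that case too.

Section~\ref{sec:prelim} describes the plant and the data.
Section~\ref{sec:main} recalls the controller and contains the proofs.
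Section~\ref{sec:example} shows that both corrections are needed, and
Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries}\label{sec:prelim}

We fix notation, state the control problem, and write the Hankel predictor as a
membership condition. The setting is that of~\cite{WA}.

\subsection{Notation}

We write $\mathbb N_{a:b}:=\{a,\ldots,b\}$ and $\mathbb N_0:=\{0,1,\ldots\}$.
The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix
norm, $\|M\|_{\max}$ for the largest absolute entry of $M$, and $M^\dagger$ for
its pseudoinverse. Stacking, the Kronecker product, and the convex hull are
denoted by $\col$, $\otimes$, and $\co$. For sets, $\oplus$ is the Minkowski
sum and
$\mathcal A\ominus\mathcal B:=\{x\mid\{x\}\oplus\mathcal B\subseteq\mathcal A\}$.
A family of matrices acts on a set elementwise.

\subsection{Problem Setup}

The plant and its measurement are
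\begin{equation}\label{eq:plant}
x_{k+1}=A^\ast(p_k)x_k+B^\ast(p_k)u_k,\qquad \hat x_k=x_k+w_k,
\end{equation}
with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, and $p_k$ in a known
compact set $\mathbb P\subset\mathbb R^{n_p}$. The unknown maps $A^\ast$ and
$B^\ast$ are affine. The noise $w_k$ lies in a known compact convex polytope
$\mathcal W$, which either equals $\{0\}$ or has the origin in its interior.
Set $\epsilon:=\max_{w\in\mathcal W}\|w\|$. The goal is regulation to the
origin subject to $x_k\in\mathcal X$ and $u_k\in\mathcal U$, where $\mathcal X$
and $\mathcal U$ are compact convex polytopes with the origin in their
interiors.

Let $\varphi(p,u,x):=\col(u,x,p\otimes u,p\otimes x)\in\mathbb R^{n_\zeta}$.
Each $\Theta\in\mathbb R^{n_x\times n_\zeta}$ defines affine maps
$A_\Theta,B_\Theta$ through
\[
\Theta\varphi(p,u,x)=A_\Theta(p)x+B_\Theta(p)u,
\]
and $\Theta^\ast$ denotes the matrix that gives $A^\ast,B^\ast$.

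\subsection{Data-driven Representation}

Fix $L\ge2$. A \emph{preview} is a sequence
$\bp=(\bp(0),\ldots,\bp(L-2))\in\mathbb P^{L-1}$.

\begin{assum}\label{as:preview}
The preview $\bp_k:=(p_k,\ldots,p_{k+L-2})$ is available exactly at time $k$.
\end{assum}

A \emph{plan} is a pair $(v,z)$ of inputs $v=(v_0,\ldots,v_{L-2})$ and states
$z=(z_0,\ldots,z_{L-1})$. Its lift for a preview $\bp$ is
\[
\chi(\bp,v,z):=\col\Bigl(v,\ z,\ \bigl(\bp(\ell)\otimes v_\ell\bigr)_{\ell=0}^{L-2},\
\bigl(\bp(\ell)\otimes z_\ell\bigr)_{\ell=0}^{L-2}\Bigr).
\]
The data are $q$ records $(\bp^i,u^i,\hat x^i)$ of~\eqref{eq:plant}, each with
$L$ measured states, scheduling values $p^i_\ell:=\bp^i(\ell)\in\mathbb P$, and
unknown noise $w^i_\ell\in\mathcal W$. Their lifts are the columns of the
measured Hankel matrix $\hat H$. Given $\bar\alpha>0$, we call a plan
\emph{representable for $\bp$} if
\begin{equation}\label{eq:repr}
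\chi(\bp,v,z)\in\mathcal H:=\bar\alpha\,
\co\bigl\{\chi(\bp^i,u^i,\hat x^i)\bigm| i\in\mathbb N_{1:q}\bigr\}.
\end{equation}
This says that $\hat Hg=\chi(\bp,v,z)$ for some $g\ge0$ with
$\mathbf 1^\top g=\bar\alpha$. Read block by block, it is the Hankel predictor
of~\cite{WA} with its scaled-simplex constraint.

For $(i,\ell)\in\mathbb N_{1:q}\times\mathbb N_{0:L-2}$, put
$\varphi^i_\ell:=\varphi(p^i_\ell,u^i_\ell,\hat x^i_\ell)$. Substituting
$x=\hat x-w$ in~\eqref{eq:plant} gives the residual of the true model:
\begin{equation}\label{eq:residual}
d^i_\ell:=\hat x^i_{\ell+1}-\Theta^\ast\varphi^i_\ell
=w^i_{\ell+1}-A^\ast(p^i_\ell)w^i_\ell.
\end{equation}

\section{Analysis of LPV-TRDDPC}\label{sec:main}

The controller is recalled in Section~\ref{sec:scheme}.
Section~\ref{sec:tight} defines the offline sets and proves the one-step error
bound, and Section~\ref{sec:closed} derives the closed-loop guarantees.

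\subsection{Data-Driven Predictive Control Scheme}\label{sec:scheme}

The controller uses a gain $K$, weights $Q,R,P_L\succ0$, compact convex
polytopes $\mathcal E$ (the anchor set) and $\Zf$ (the terminal set), and
closed sets $\mathcal Z$ and $\hat{\mathcal U}$ defined below. A plan is
\emph{admissible} if
\begin{equation}\label{eq:adm}
v_0,\ldots,v_{L-2}\in\hat{\mathcal U},\qquad
z_1,\ldots,z_{L-1}\in\mathcal Z,\qquad z_{L-1}\in\Zf.
\end{equation}
With $\Js(z,v):=z^\top Qz+v^\top Rv$, the optimal control problem (OCP) at
$(\hat x,\bp)$ is
\begin{equation}\label{eq:ocp}
\begin{aligned}
V_L^\star(\hat x,\bp):=\min_{(v,z)}\quad&
\sum_{\ell=0}^{L-2}\Js(z_\ell,v_\ell)+z_{L-1}^\top P_Lz_{L-1}\\
\text{s.t.}\quad&(v,z)\text{ is admissible and representable for }\bp,\qquad
z_0-\hat x\in\mathcal E.
\end{aligned}
\end{equation}
Since $\mathcal H$ is compact, a feasible OCP has a minimizer. At time $k$, the
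controller takes a minimizer $(v,z)$ at $(\hat x_k,\bp_k)$ and applies
\begin{equation}\label{eq:law}
u_k=v_0+K(\hat x_k-z_0).
\end{equation}
Let $\hat{\mathcal X}^{\mathrm{feas}}_L(\bp)$ be the set of $\hat x$ for
which~\eqref{eq:ocp} is feasible, and let
$\mathcal X^{\mathrm{feas}}_L(\bp):=\hat{\mathcal X}^{\mathrm{feas}}_L(\bp)\ominus\mathcal W$.

\subsection{Constraint Tightening}\label{sec:tight}

The tightening rests on a set of models computed from the data. With columns
indexed by $(i,\ell)$, form
\[
\hat Z:=[\varphi^i_\ell],\qquad \hat X_+:=[\hat x^i_{\ell+1}],\qquad
E_\zeta:=[\varphi(p^i_\ell,0,w^i_\ell)],\qquad W_+:=[w^i_{\ell+1}].
\]
Let $\delta_\zeta$ and $\delta_+$ be known bounds on $\|E_\zeta\|$ and
$\|W_+\|$, valid for all noise samples in $\mathcal W$.

\begin{assum}\label{as:data}
One has $q(L-1)\ge n_\zeta$ and $\sigma_0:=\sigma_{\min}(\hat Z)>\delta_\zeta$.
\end{assum}

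Define
\[
\hat\Theta:=\hat X_+\hat Z^\dagger,\qquad
\bar M:=\frac{\|\hat X_+\|+\delta_+}{\sigma_0-\delta_\zeta},\qquad
\mathcal I_0:=\Bigl\{\Theta\Bigm|\|\Theta-\hat\Theta\|_{\max}\le
\frac{\delta_++\delta_\zeta\bar M}{\sigma_0}\Bigr\}.
\]
Given $\mathcal I_r$, let $\gamma^{(r)}_{i,\ell}$ be the least $\gamma\ge0$
such that $A_\Theta(p^i_\ell)\mathcal W\subseteq\gamma\mathcal W$ for all
$\Theta\in\mathcal I_r$. It exists because $\mathcal I_r$ is bounded and
$\mathcal W$ is $\{0\}$ or a compact convex neighborhood of the origin. Set
\[
\mathcal I_{r+1}:=\bigl\{\Theta\in\mathcal I_r\bigm|
\hat x^i_{\ell+1}-\Theta\varphi^i_\ell\in
\mathcal W\oplus(-\gamma^{(r)}_{i,\ell}\mathcal W)\text{ for all }(i,\ell)\bigr\}.
\]
The model set $\mathcal I_\star$ is any one of these iterates.

\begin{lem}\label{lem:model}
Under Assumption~\ref{as:data}, $\Theta^\ast\in\mathcal I_\star$.
\end{lem}

\begin{proof}
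In matrix form, \eqref{eq:residual} reads
$\hat X_+-\Theta^\ast\hat Z=W_+-\Theta^\ast E_\zeta$. Multiply on the right by
$\hat Z^\dagger$, a right inverse of $\hat Z$ with norm $1/\sigma_0$, to get
\begin{equation}\label{eq:ls}
\sigma_0\|\hat\Theta-\Theta^\ast\|\le\delta_++\delta_\zeta\|\Theta^\ast\|.
\end{equation}
Since $\sigma_0\|\hat\Theta\|\le\|\hat X_+\|$, the triangle inequality gives
$\sigma_0\|\Theta^\ast\|\le\|\hat X_+\|+\delta_++\delta_\zeta\|\Theta^\ast\|$,
that is, $\|\Theta^\ast\|\le\bar M$. Inserting this in~\eqref{eq:ls} and using
$\|\cdot\|_{\max}\le\|\cdot\|$ gives $\Theta^\ast\in\mathcal I_0$. If
$\Theta^\ast\in\mathcal I_r$, then
$A^\ast(p^i_\ell)w^i_\ell\in\gamma^{(r)}_{i,\ell}\mathcal W$, so
$\Theta^\ast\in\mathcal I_{r+1}$ by~\eqref{eq:residual}.
\end{proof}

Let $\mathcal W_A$ be a compact convex set containing $A_\Theta(p)\mathcal W$
for all $\Theta\in\mathcal I_\star$ and $p\in\mathbb P$. Define
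\begin{equation}\label{eq:sets}
\begin{aligned}
\Acl(p)&:=\{A_\Theta(p)+B_\Theta(p)K\mid\Theta\in\mathcal I_\star\},&
\Acl&:=\textstyle\bigcup_{p\in\mathbb P}\Acl(p),\\
\Eoff&:=\bar\alpha\bigl(\mathcal W\oplus(-\mathcal W_A)\bigr),&
\Omega&:=\Eoff\oplus\co(\Acl\mathcal E)\oplus\mathcal W_A,\\
\hat{\mathcal U}&:=\mathcal U\ominus(-K\mathcal E),&
\mathcal Z&:=\mathcal X\ominus(-\Omega).
\end{aligned}
\end{equation}
Write $F(p):=A^\ast(p)+B^\ast(p)K$. Lemma~\ref{lem:model} and
$0\in\mathcal W$ give, for every $p\in\mathbb P$,
\begin{equation}\label{eq:true}
F(p)\in\Acl(p),\qquad A^\ast(p)\mathcal W\subseteq\mathcal W_A,\qquad 0\in\Eoff.
\end{equation}
The next lemma is the only error estimate that we need.

\begin{lem}\label{lem:step}
Let Assumptions~\ref{as:preview} and~\ref{as:data} hold, let $(v,z)$ be
feasible at $(\hat x_k,\bp_k)$, and let $u_k$ be given by~\eqref{eq:law}. Then
$z_1-x_{k+1}\in\Omega$.
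\end{lem}

\begin{proof}
The vector $\delta:=z_1-\Theta^\ast\varphi(p_k,v_0,z_0)$ is a fixed linear
function of the lift $\chi(\bp_k,v,z)$, because $z_1$ and all blocks of
$\varphi(p_k,v_0,z_0)$ are blocks of that lift. The same function maps the
$i$th column of $\hat H$ to $d^i_0$, which lies in the convex set
$\mathcal W\oplus(-\mathcal W_A)$ by~\eqref{eq:residual} and~\eqref{eq:true}.
Hence~\eqref{eq:repr} gives $\delta\in\Eoff$. By~\eqref{eq:plant}
and~\eqref{eq:law},
\[
z_1-x_{k+1}=\delta+F(p_k)(z_0-\hat x_k)+A^\ast(p_k)w_k,
\]
and the three terms lie in the three summands of $\Omega$.
\end{proof}

\subsection{Stability and Recursive Feasibility}\label{sec:closed}

We now state the invariance and coverage hypotheses of~\cite{WA}.

\begin{assum}\label{as:inv}
The anchor and terminal sets satisfy
\begin{gather}
\Omega\oplus(-\mathcal W)\subseteq\mathcal E,\label{eq:rpi}\\
0\in\Zf\subseteq\mathcal Z,\qquad K\Zf\subseteq\hat{\mathcal U},\qquad
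\Acl\Zf\oplus\Eoff\subseteq\Zf.\label{eq:term}
\end{gather}
\end{assum}

In~\cite{WA}, condition~\eqref{eq:rpi} is written as
$\Acl\mathcal E\oplus\Eoff\oplus\mathcal W_A\oplus(-\mathcal W)\subseteq\mathcal E$.
Taking convex hulls shows that the two forms are equivalent.

The \emph{continuation} of a plan $(v,z)$ with endpoint $y$ is the plan
\begin{equation}\label{eq:shift}
v^+:=(v_1,\ldots,v_{L-2},Kz_{L-1}),\qquad z^+:=(z_1,\ldots,z_{L-1},y).
\end{equation}

\begin{assum}\label{as:cover}
For every admissible plan $(v,z)$, every preview $\bp^+$, and every
$y\in\co\bigl(\Acl(\bp^+(L-2))z_{L-1}\bigr)\oplus\Eoff$, the
continuation~\eqref{eq:shift}, if admissible, is representable for $\bp^+$.
\end{assum}

This is the coverage condition
$\mathfrak C_L^+\subseteq\mathcal K_L\subseteq\mathcal H$ of~\cite{WA}, written
pointwise. The closure and the intermediate set $\mathcal K_L$ there can be
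dropped because $\mathcal H$ is compact. We read the ``prediction-domain
constraints'' of~\cite{WA} as they are used in the proof of its Theorem~16,
namely as~\eqref{eq:adm} together with the product structure of the lift.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:preview}--\ref{as:cover} hold, and let the OCP be
feasible at $(\hat x_k,\bp_k)$. Then, under~\eqref{eq:law}:
\begin{enumerate}
\item the OCP is feasible at $(\hat x_{k+1},\bp_{k+1})$;
\item $u_k\in\mathcal U$ and $x_{k+1}\in\mathcal X$.
\end{enumerate}
Both conclusions therefore hold for all $k\in\mathbb N_0$ if
$\hat x_0\in\hat{\mathcal X}^{\mathrm{feas}}_L(\bp_0)$. If
$x_0\in\mathcal X^{\mathrm{feas}}_L(\bp_0)$, they hold for every noise sequence
in $\mathcal W$.
\end{thm}

\begin{proof}
Let $(v,z)$ be the minimizer at time $k$. The anchoring constraint and
Lemma~\ref{lem:step} give
\begin{align*}
u_k&=v_0-K(z_0-\hat x_k)\in\hat{\mathcal U}\oplus(-K\mathcal E)\subseteq\mathcal U,\\
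x_{k+1}&=z_1-(z_1-x_{k+1})\in\mathcal Z\oplus(-\Omega)\subseteq\mathcal X,\\
z_1-\hat x_{k+1}&=(z_1-x_{k+1})-w_{k+1}\in\Omega\oplus(-\mathcal W)\subseteq\mathcal E.
\end{align*}
The first two lines prove item~2. For item~1, take the continuation with the
residual-free endpoint
\begin{equation}\label{eq:endpoint}
y:=F(p_{k+L-1})\,z_{L-1}.
\end{equation}
It is admissible by~\eqref{eq:true} and~\eqref{eq:term}. It is representable
for $\bp_{k+1}$ by~\eqref{eq:true} and Assumption~\ref{as:cover}. Its first
state is $z_1$, so it is anchored at $\hat x_{k+1}$ by the third line above.
The remaining claims follow by induction and from
$\mathcal X^{\mathrm{feas}}_L(\bp_0)\oplus\mathcal W\subseteq\hat{\mathcal X}^{\mathrm{feas}}_L(\bp_0)$.
\end{proof}

For stability, \cite{WA} adds two conditions on the cost.

\begin{assum}\label{as:cost}
Every $\Phi\in\Acl$ satisfies
\begin{equation}\label{eq:lyap}
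\Phi^\top P_L\Phi-P_L+Q+K^\top RK\prec0,
\end{equation}
and there is $c_V>0$ such that $V_L^\star(\hat x,\bp)\le c_V\|\hat x\|^2$
whenever the OCP is feasible at $(\hat x,\bp)$.
\end{assum}

Along the closed loop, let $V_k:=V_L^\star(\hat x_k,\bp_k)$, and let
$J_k:=\Js(z_0,v_0)$ be the first stage cost of the minimizer at time $k$. Put
$\underline q:=\lambda_{\min}(Q)$.

\begin{thm}\label{thm:iss}
Let Assumptions~\ref{as:preview}--\ref{as:cost} hold. There are $C>0$ and
$\mu\in(0,1)$, depending only on $Q$, $R$, $P_L$, $K$, $c_V$, and
$\max_{p\in\mathbb P}\|B^\ast(p)\|$, with the following property. Every
closed-loop trajectory with
$\hat x_0\in\hat{\mathcal X}^{\mathrm{feas}}_L(\bp_0)$ satisfies, for all
$k\in\mathbb N_0$,
\begin{align}
V_{k+1}&\le V_k-J_k,\label{eq:descent}\\
\|x_k\|^2&\le C\Bigl(\mu^k\|x_0\|^2+\sum_{j=0}^k\mu^{k-j}\|w_j\|^2\Bigr).
\label{eq:iss}
\end{align}
In particular, $\|x_k\|\le\beta(\|x_0\|,k)+\Gamma(\epsilon)$ with
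$\beta(s,k):=s\sqrt{C\mu^k}$ and $\Gamma(s):=s\sqrt{C/(1-\mu)}$.

If, in addition, $\epsilon>0$ or $\mathcal E=\{0\}$, choose $\beta_E>0$ such
that $\|e+w\|\le\beta_E\epsilon$ for all $e\in\mathcal E$ and
$w\in\mathcal W$. Then
\begin{gather}
\tfrac12\underline q\|x_k\|^2-\underline q\beta_E^2\epsilon^2\le V_k\le
2c_V\|x_k\|^2+2c_V\epsilon^2,\label{eq:sandwich}\\
V_{k+1}-V_k\le-\tfrac12\underline q\|x_k\|^2+\underline q\beta_E^2\epsilon^2.
\label{eq:decrease}
\end{gather}
\end{thm}

Inequalities~\eqref{eq:sandwich} and~\eqref{eq:decrease} are the value-function
estimates of~\cite[Theorem~18]{WA}, with the same comparison functions except
that the terminal perturbation term $c_{\mathrm f}(\epsilon)$ is absent.

\begin{proof}
\emph{Value function.} Let $(v,z)$ be the minimizer at time $k$. Its
continuation with endpoint~\eqref{eq:endpoint} is feasible at time $k+1$. With
$\Phi:=F(p_{k+L-1})$, the cost of this continuation is
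\[
V_k-J_k+z_{L-1}^\top\bigl(\Phi^\top P_L\Phi-P_L+Q+K^\top RK\bigr)z_{L-1},
\]
so~\eqref{eq:lyap} gives~\eqref{eq:descent}. Assumption~\ref{as:cost} also
gives
\begin{equation}\label{eq:upper}
V_k\le2c_V\bigl(\|x_k\|^2+\|w_k\|^2\bigr).
\end{equation}
Since $z_0-x_k\in\mathcal E\oplus\mathcal W$, whenever $\beta_E$ is defined we
have
\[
V_k\ge J_k\ge\underline q\|z_0\|^2\ge
\tfrac12\underline q\|x_k\|^2-\underline q\beta_E^2\epsilon^2.
\]
Together with~\eqref{eq:descent} and~\eqref{eq:upper}, this
proves~\eqref{eq:sandwich} and~\eqref{eq:decrease}.

\emph{State.} Write $|x|^2:=x^\top P_Lx$. By~\eqref{eq:lyap}, we have
$|x|^2\ge\underline q\|x\|^2$ and $|F(p)x|\le\lambda|x|$, where
$\lambda:=(1-\underline q/\|P_L\|)^{1/2}\in(0,1)$. The closed loop is
\[
x_{k+1}=F(p_k)x_k+b_k,\qquad b_k:=B^\ast(p_k)(v_0-Kz_0+Kw_k).
\]
As $Q,R\succ0$ and $B^\ast$ is bounded on $\mathbb P$, there is a constant
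$c>0$ with $|b_k|^2\le(1-\lambda)c\,(J_k+\|w_k\|^2)$. Convexity of the square
yields
\[
|x_{k+1}|^2\le\lambda|x_k|^2+\frac{|b_k|^2}{1-\lambda}
\le\lambda|x_k|^2+cJ_k+c\|w_k\|^2.
\]
Adding $c$ times~\eqref{eq:descent} cancels $J_k$. Thus $U_k:=|x_k|^2+cV_k$
satisfies
\[
U_{k+1}\le U_k-(1-\lambda)|x_k|^2+c\|w_k\|^2.
\]
By~\eqref{eq:upper}, $U_k\le m(|x_k|^2+\|w_k\|^2)$ with
$m:=1+2cc_V\max\{1,1/\underline q\}$. Hence
\[
U_{k+1}\le\mu U_k+(c+1)\|w_k\|^2,\qquad \mu:=1-(1-\lambda)/m.
\]
Iterating, and using $\underline q\|x_k\|^2\le U_k$ and
$U_0\le m(\|P_L\|\|x_0\|^2+\|w_0\|^2)$, gives~\eqref{eq:iss}.
\end{proof}

\begin{rem}\label{rem:sign}
The formula for $\mathcal Z$ in~\eqref{eq:sets} is used only to conclude that
$x_{k+1}\in\mathcal X$. All other assertions of Theorems~\ref{thm:main}
and~\ref{thm:iss} hold, with the same proofs, for the set
$\mathcal X\ominus\Omega$ printed in~\cite{WA}. If $\Omega=-\Omega$, the two
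sets coincide.
\end{rem}

\begin{rem}\label{rem:weak}
The proofs use less than is assumed. The last inclusion in~\eqref{eq:term} can
be reduced to $\Acl\Zf\subseteq\Zf$. Assumption~\ref{as:cover} can be reduced
to the following: for the minimizer at time $k$, some $\Phi\in\Acl$ makes the
continuation with endpoint $\Phi z_{L-1}$ representable for $\bp_{k+1}$. That
endpoint then replaces~\eqref{eq:endpoint}. In particular, no endpoint with a
nonzero residual has to be covered. We do not study how to certify this reduced
condition from data.
\end{rem}

\section{Example}\label{sec:example}

A scalar plant shows that the two corrections cannot be omitted. Let
\[
x_{k+1}=-\tfrac12x_k+u_k,\qquad \mathbb P=\mathcal U=[-1,1],\qquad
\mathcal X=[-1,5],\qquad \mathcal W=\{0\}.
\]
Take $L=2$, $K=0$, $\bar\alpha=1$, $Q=R=1$, $P_L=2$, and
$\Zf=[-\frac12,1]$. The data are the eight records that start from
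$(p,u,x)\in\{\pm1\}\times\{\pm1\}\times\{\pm3\}$.

The rows of $\hat Z$ are nonzero and orthogonal, so Assumption~\ref{as:data}
holds with $\delta_\zeta=\delta_+=0$, and $\mathcal I_\star=\{\Theta^\ast\}$.
With $\mathcal W_A=\{0\}$, we obtain $\Eoff=\{0\}$, $\Acl=\{-\frac12\}$,
$\Omega=-\frac12\mathcal E$, and $\hat{\mathcal U}=\mathcal U$. The lift of a
plant trajectory is affine in each of $p$, $v_0$, and $z_0$ separately. Hence,
for any preview, a plan is representable exactly when
\[
|v_0|\le1,\qquad |z_0|\le3,\qquad z_1=-\tfrac12z_0+v_0.
\]
Assumption~\ref{as:cover} follows, and~\eqref{eq:lyap} holds as well.

First, let $\mathcal E=[-2,1]$, so that $\Omega=[-\frac12,1]$, and use the
printed tightening $\mathcal Z=\mathcal X\ominus\Omega=[-\frac12,4]$.
Assumption~\ref{as:inv} holds. At $x_0=5\in\mathcal X$, anchoring forces
$z_0=3$, and the terminal constraint then forces $v_0=1$ and $z_1=-\frac12$.
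This plan is feasible, but it leads to $x_1=-\frac32\notin\mathcal X$. Thus the
state constraint can fail with the printed sign.

Second, let $\mathcal E=[-1,1]$. Both signs now give
$\mathcal Z=[-\frac12,\frac92]$, and Assumption~\ref{as:inv} holds again. The
optimal cost is bounded on the feasible set and vanishes on $[-1,1]$, where the
zero plan is feasible, so Assumption~\ref{as:cost} holds. At $x_0=1$, we have
$V_0=0$ and $\epsilon=0$. No estimate
$\alpha_1(\|x_0\|)-\sigma(\epsilon)\le V_0$ with class-$\mathcal K$ functions
$\alpha_1,\sigma$ is then possible. Thus~\eqref{eq:sandwich} needs the
additional condition in Theorem~\ref{thm:iss}, while~\eqref{eq:iss} remains
valid.

\section{Conclusion}\label{sec:conclusion}

Under the hypotheses of~\cite{WA}, with the two corrections above, the
guarantees of LPV-TRDDPC follow from one bound on the first predicted
transition and one residual-free continuation. The same continuation gives an
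exact cost decrease, and hence exponential ISS with respect to the online
noise. The offline noise affects the tightened sets and the feasible region,
but it contributes no offset to the state bound. Coverage remains a hypothesis,
and a data-based test for the reduced form in Remark~\ref{rem:weak} would be a
useful next step.

\begin{thebibliography}{99}

\bibitem{Berberich2021}
J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower.
Data-driven model predictive control with stability and robustness guarantees.
\emph{IEEE Transactions on Automatic Control}, 66(4):1702--1717, 2021.

\bibitem{Chisci2001}
L.~Chisci, J.~A. Rossiter, and G.~Zappa.
Systems with persistent disturbances: predictive control with restricted
constraints. \emph{Automatica}, 37(7):1019--1028, 2001.

\bibitem{Coulson2019}
J.~Coulson, J.~Lygeros, and F.~D\"orfler.
Data-enabled predictive control: In the shallows of the DeePC.
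In \emph{European Control Conference}, pages 307--312, 2019.

\bibitem{JiangWang2001}
Z.-P. Jiang and Y.~Wang.
Input-to-state stability for discrete-time nonlinear systems.
\emph{Automatica}, 37(6):857--869, 2001.

\bibitem{Mayne2005}
D.~Q. Mayne, M.~M. Seron, and S.~V. Rakovi\'c.
Robust model predictive control of constrained linear systems with bounded
disturbances. \emph{Automatica}, 41(2):219--224, 2005.

\bibitem{Verhoek}
C.~Verhoek, J.~Berberich, S.~Haesaert, R.~T\'oth, and H.~S. Abbas.
A linear parameter-varying approach to data predictive control.
arXiv:2311.07140, 2023.

\bibitem{WA-RPI}
C.~Wang and D.~Angeli.
Data-driven synthesis of robust positively invariant sets from noisy data.
arXiv:2603.22460, 2026.

\bibitem{WA}
C.~Wang and D.~Angeli.
Tube-based robust data-driven predictive control for linear parameter-varying
systems with noisy data. arXiv:2611.31545, 2026.

\bibitem{WA-LTI}
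C.~Wang and D.~Angeli.
Tube-based robust data-driven predictive control for linear time-invariant
systems. arXiv:2604.15252, 2026.

\bibitem{Willems2005}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor.
A note on persistency of excitation.
\emph{Systems \& Control Letters}, 54(4):325--329, 2005.

\bibitem{Yang2026}
Z.~Yang, N.~Bai, P.~Wang, and L.~Shi.
A unified framework for robust data-driven model predictive control with
terminal ingredients. arXiv:2610.04900, 2026.

\end{thebibliography}

\end{document}
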